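# Worst-Case Selection Optimality of the TWIN Penalty among Separable Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TWIN-b penalty of Dai and Huling (2018) rises to a peak and then descends to a plateau. We ask how high the plateau should be, and whether any other shape does better. We study sign recovery with probability 0.95 in a Gaussian linear model with known noise variance $\sigma^2$ and at most $s$ signals, using global minimizers of penalized least squares over $s$-sparse vectors. The benchmark is the smallest signal strength at which any procedure succeeds on the given design. A suitably tuned TWIN-b penalty with plateau $\sigma^2/2$ comes within a factor $24s^{1/4}$ of this benchmark on every design with unit-norm columns. Conversely, on some such designs every separable penalty chosen before seeing the response loses a factor of order at least $s^{1/4}$, even if it is tailored to the design and differs across coordinates. On the same designs, monotone separable penalties lose a factor of order at least $(s\log s)^{1/2}$.

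*Keywords:* Sparse regression; Non-monotone penalty; Sign recovery; Correlated designs; Minimax threshold.

## 1 Introduction

Most penalties used for variable selection are sums of univariate functions that grow with the size of the coefficient. Examples are the Lasso (Tibshirani, 1996), SCAD (Fan and Li, 2001), MCP (Zhang, 2010) and the $\ell_0$ penalty. Dai and Huling (2018) kept the sum but dropped the monotonicity, as Song and Liang (2015) had done for the reciprocal Lasso. Their TWIN penalties performed well in simulations with strongly correlated predictors, although their theory covers only orthogonal and independent Gaussian designs. The TWIN-b penalty has a parameter $h$, the height of the plateau relative to the peak, which they fix at $1/2$. We show that on correlated designs this parameter can change the required signal strength by a power of the sparsity.

Consider the linear model
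$$y=X\beta+z,\qquad z\sim N(0,\sigma^2I_n),\tag{1.1}$$
with known $\sigma$ and design $X=(x_1,\dots,x_p)$. Fix $1\le s\le p$ and put
$$\Theta(a)=\{\beta:\ \|\beta\|_0\le s,\ |\beta_j|\ge a\text{ whenever }\beta_j\ne0\}.$$
The *minimax threshold* $a_*=a_*(X)$ is the infimum of the $a$ for which some rule returns $\operatorname{sgn}(\beta)$ with probability at least 0.95 for every $\beta\in\Theta(a)$. We compare it with the signal strength needed by global minimizers
$$\widehat\beta\in\operatorname*{argmin}_{\|b\|_0\le s}F(b),\qquad F(b)=\frac12\|y-Xb\|^2+\sum_{j=1}^pP_j(b_j).\tag{1.2}$$
The size constraint is absent from Dai and Huling (2018). It is vacuous when $s=p$.

The standard guarantees for subset selection require $a^2\gtrsim\sigma^2\log p/\phi$, where $\phi$ is some form of restricted minimum eigenvalue or margin per variable (Wainwright, 2009; Zhang and Zhang, 2012; Guo et al., 2020). Gao and Aragam (2025) showed that this rate is optimal for the worst covariance with a given restricted eigenvalue. On a particular design it can be improved. Jin et al. (2014) showed that $\ell_0$ penalization is suboptimal in Hamming loss for simple block designs, and Gao et al. (2023) improved on subset selection in structural equation models. Both papers exploit a lower bound on the nonzero coefficients, which is also the effect of the peak of TWIN. Lower bounds for whole classes of penalties are known for the prediction error of local minimizers with monotone separable penalties (Zhang et al., 2017), and for the estimation error with convex penalties (Celentano and Montanari, 2022). These bounds do not cover global minimizers with penalties of arbitrary shape.

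This paper makes three contributions.

1. On every design with unit-norm columns, a TWIN-b penalty with plateau $\sigma^2/2$ recovers the signs once $a\ge24s^{1/4}a_*$. In a finer form of this bound, the eigenvalue enters the condition on $a^2$ through $\phi^{-1/2}$ in place of $\phi^{-1}$.
2. In the worst case over designs, no separable penalty fixed before seeing $y$ improves the order $s^{1/4}$. Further peaks, asymmetry and coordinatewise tuning gain at most a constant in this sense.
3. On the worst-case designs, monotone separable penalties lose at least order $(s\log s)^{1/2}$. Steep TWIN-b penalties, defined below, attain order $s^{1/4}$ there only if the plateau is $\{1+O(s^{-1/2})\}\sigma^2/2$.

Section 2 describes the penalties and the choice of plateau. Section 3 gives the guarantees for TWIN, Section 4 gives the matching lower bound, and Section 5 discusses limitations. All proofs are in the Supplementary Material at the end.

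## 2 Methodology

### 2.1 Penalty classes and examples

A *separable penalty* is a collection of lower semicontinuous functions $P_j:\mathbb R\to(-\infty,\infty]$ that are bounded below and satisfy $P_j(0)=0$. They may depend on $j,X,s,a$ and $\sigma$, but not on $y$. The penalty is *monotone* if each $P_j$ is nondecreasing on $[0,\infty)$ and nonincreasing on $(-\infty,0]$.

A penalty *works at level $a$* if, for every $\beta\in\Theta(a)$, with probability at least 0.95, minimizers in (1.2) exist and all have sign vector $\operatorname{sgn}(\beta)$. Let $a_{\rm sep}$, $a_{\rm mon}$ and $a_{\rm twin}$ be the infima of the levels at which some separable, monotone separable, or TWIN-b penalty works. Each is at least $a_*$.

**Example 2.1 (TWIN-b; Dai and Huling, 2018).** For $\lambda,\tau>0$ and $h\in(0,1)$, let $m_2=1+\sqrt{(1-h)/2}$ and $d_2=\{1+\sqrt{2(1-h)}\}\tau$. Take $P_j(b)=P(|b|)$, where
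$$P(t)=\frac{\lambda\tau}{2}\times\begin{cases}1-(1-t/\tau)^2,&t\le m_2\tau,\\ (t-d_2)^2/\tau^2+h,&m_2\tau<t<d_2,\\ h,&t\ge d_2.\end{cases}$$
The *plateau* is $H=\lambda\tau h/2$. We use only three properties:
$$P''=-\lambda/\tau\text{ on }(0,\tau),\qquad P\ge H\text{ on }[\tau,\infty),\qquad P=H\text{ on }[2.5\tau,\infty).\tag{2.1}$$
For unit-norm columns, we call the penalty *steep at level $a$* if $\lambda>\tau$ and $3\tau\le a$.

**Example 2.2 (Paired designs).** Let $m\ge100$, $2m\le s$ and $\rho\in[1/2,1)$. Put $M=\{1,\dots,m\}$ and $N=\{m+1,\dots,2m\}$. A design is *paired* if its first $2m$ columns have Gram matrix
$$G=\begin{pmatrix}I_m&\rho\,\mathbf 1\mathbf 1'/m\\ \rho\,\mathbf 1\mathbf 1'/m&I_m\end{pmatrix}.$$
The other columns are arbitrary. Write
$$w=m(1-\rho),\qquad q=\mathbf 1_M-\mathbf 1_N.$$
Then $q$ is an eigenvector of $G$ with eigenvalue $1-\rho$, the other eigenvalues lie in $[1,2]$, and $\|Xq\|^2=2w$. All correlations in $G$ are below $1/m$. The limit $\rho=1$ corresponds to the row and column indicators of a complete two-way layout.

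### 2.2 Heuristics

This subsection is motivation and is not used in the proofs.

To reject isolated noise variables, a penalty must reach a height of order $\sigma^2\log m$. A monotone penalty then charges at least this much for every large coefficient. On a paired design the signal $aq$ is charged about $\sigma^2m\log m$, while its energy is only $2wa^2$.

TWIN rejects isolated noise with its peak, so the plateau can be chosen for another purpose. Each fitted coefficient lowers the loss by $\sigma^2/2$ on average, just by absorbing noise. A plateau of $\sigma^2/2$ cancels this gain. This is the correction behind the adjusted $R^2$ criterion of Theil (1961), and is half of the AIC penalty. What remains is a centered chi-squared fluctuation of order $\sigma^2\sqrt m$. Comparing it with $wa^2$ produces the fourth root.

### 2.3 The role of the tuning parameter $h$

For steep penalties this cancellation is necessary.

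**Proposition 2.3.** *Suppose that a TWIN-b penalty with $\lambda>\tau$ and $3\tau\le a$ works at level $a$ on a paired design. Then*
$$|2H-\sigma^2|\le\frac{2\sigma^2+9wa^2}{m}.$$

The bound is two-sided. In particular, a penalty that descends almost to zero also needs $wa^2\gtrsim\sigma^2m$.

## 3 Selection properties

Let $\widehat\beta^o$ denote the least squares estimator on the true support.

### 3.1 Fixed designs

For a sign vector $\varsigma\in\{-1,0,1\}^p$ with at most $s$ nonzero entries, define the convex polyhedron
$$C_\varsigma(a)=\{Xb:\ b\in\Theta(a),\ \operatorname{sgn}(b)=\varsigma\}.$$
Let $\omega=\omega(X)$ be the smallest positive number such that
$$\sum_{\varsigma\ne\operatorname{sgn}(\beta)}\exp\{-\omega^2\operatorname{dist}^2(X\beta,C_\varsigma(1))\}\le\frac1{18}\qquad\text{for all }\beta\in\Theta(1),\tag{3.1}$$
with $\omega=\infty$ if there is none. We also use
$$\nu=\sup_{0<\|u\|_0\le s}\frac{\|u\|_\infty^2}{\|Xu\|^2},\qquad \phi=\inf_{0<\|u\|_0\le2s}\frac{\|Xu\|^2}{\|u\|^2},\qquad \kappa=\inf\frac{\|X(b-\beta)\|^2}{|\operatorname{supp}(b)\,\triangle\operatorname{supp}(\beta)|}.$$
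The last infimum is over $b,\beta\in\Theta(1)$ with different supports, so $\kappa\ge\phi$. For unit-norm columns, $\nu$ is the largest variance inflation factor in a model of size at most $s$.

**Proposition 3.1.** *For every design with $a_*<\infty$,*
$$\sigma\omega\le a_*,\qquad \nu\le\omega^2/2,\qquad 1/\kappa\le s\omega^2,\qquad \omega^2\le\log(38p)/\phi.$$

The first inequality turns the success of an arbitrary rule into a bound on the number of nearby sign patterns. Its proof adapts the Gaussian shift argument for the dual Sudakov inequality (see Ledoux and Talagrand, 1991). The terms of (3.1) then play the role of the model weights of Birgé and Massart (2001).

**Theorem 3.2.** *Suppose that $a_*<\infty$, and let $K\ge1$. Take a TWIN-b penalty with $\lambda>\tau\max_j\|x_j\|^2$ and*
$$\tau^2\ge\sigma^2\max\Big\{32K\omega^2+8\nu\log s,\ \ \omega\sqrt{128K/\kappa}\Big\},\qquad|2H-\sigma^2|\le\frac{\kappa\tau^2}{4}.\tag{3.2}$$
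*Then for every $\beta\in\Theta(3\tau)$, with probability at least $1-3\cdot18^{-K}$, the unique minimizer in (1.2) is $\widehat\beta^o$, and $\operatorname{sgn}(\widehat\beta^o)=\operatorname{sgn}(\beta)$.*

**Corollary 3.3.** *Suppose that $X$ has unit-norm columns and $a\ge24s^{1/4}a_*$. Then the TWIN-b penalty with*
$$\tau=a/3,\qquad\lambda=2\tau,\qquad h=\sigma^2/(2\tau^2)$$
*works at level $a$, with failure probability below 0.01.*

Three remarks are in order. First, the penalty in Corollary 3.3 depends only on $a$ and $\sigma$, and the result allows $p>n$. Second, for fixed $K$, Proposition 3.1 shows that the condition on $\tau$ in (3.2) is never stronger in order than the usual $\tau^2\gtrsim\sigma^2\log(2p)/\phi$. Third, the event constructed in the proof does not depend on $\lambda$ or $h$. The plateau may therefore be set from an estimate of $\sigma^2$, provided that (3.2) holds.

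### 3.2 Random designs

**Corollary 3.4.** *There are absolute constants $C,c>0$ with the following property. Let $p\ge2$ and $K\ge1$. Let $X$ have independent $N(0,\Sigma/n)$ rows, independent of $z$, where $\Sigma$ is positive definite with unit diagonal. Put $\nu_\Sigma=\max_j(\Sigma^{-1})_{jj}$. Suppose that $n\ge Cs\log(ep/s)$ and*
$$\tau^2\ge CK\sigma^2\Big\{\nu_\Sigma\log p+\sqrt{\nu_\Sigma\log p/\lambda_{\min}(\Sigma)}\Big\}.$$
*Then for $\lambda=3\tau$, $H=\sigma^2/2$ and every $\beta\in\Theta(3\tau)$, the TWIN-b estimator equals $\widehat\beta^o$ and has the correct signs with probability at least $1-3\cdot18^{-K}-2e^{-cn}$.*

For example, take $p=s=2m$ and $\Sigma=G$ with $w=1$. Then $\nu_\Sigma\le3/2$ and $\lambda_{\min}(\Sigma)=1/m$. The eigenvalue bound asks for $a^2\gtrsim\sigma^2m\log m$, whereas Corollary 3.4 asks for $a^2\gtrsim\sigma^2\sqrt{m\log m}$.

## 4 Optimality properties

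### 4.1 Lower bounds on paired designs

**Theorem 4.1.** *If a separable penalty works at level $a$ on a paired design, then*
$$a^2\ge10^{-8}\,\sigma^2\sqrt m/w.$$
*If the penalty is also monotone and $m$ exceeds an absolute constant, then $a^2\ge\sigma^2m\log m/(32w)$.*

The proof uses only that some minimizer has the correct support, and only signals with $\|\beta\|_\infty\le48a$. We have not optimized the constants.

The difficulty in the first bound is that a penalty with many narrow valleys can round the coefficients to a grid. The estimator then absorbs almost no noise at most signals, and the fluctuation of Section 2.2 disappears there. We show that a working penalty must follow the signal as it grows, so there is always some signal at which it absorbs noise.

### 4.2 Worst-case optimality of TWIN

**Theorem 4.2.** *There is an absolute constant $c>0$ such that, for all $1\le s\le p$ and $n\ge\min(p,3s)$,*
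$$c\,s^{1/4}\ \le\ \sup_X\frac{a_{\rm sep}(X)}{a_*(X)}\ \le\ \sup_X\frac{a_{\rm twin}(X)}{a_*(X)}\ \le\ 24\,s^{1/4},\qquad \sup_X\frac{a_{\rm mon}(X)}{a_*(X)}\ \ge\ c\sqrt{s\log s}.$$
*The suprema are over $n\times p$ designs with unit-norm columns and $a_*<\infty$. For $s\ge200$, both lower bounds hold on a single paired design with $m=\lfloor s/2\rfloor$ and $wa_*^2\le9\sigma^2$.*

We draw three consequences. First, on this design Proposition 2.3 gives
$$|2H/\sigma^2-1|\le\{2+81(a/a_*)^2\}/m$$
for every steep TWIN-b penalty that works. The order $s^{1/4}$ therefore forces $H=\{1+O(s^{-1/2})\}\sigma^2/2$. If $H/\sigma^2$ stays away from $1/2$, the loss is at least of order $s^{1/2}$.

Second, a polynomial gap already appears with bounded variance inflation. For $p=s=2m$ and $w=1$, thresholded least squares gives $a_*^2\lesssim\sigma^2\log m$, while Theorems 3.2 and 4.1 give
$$\sigma^2\sqrt m\lesssim a_{\rm sep}^2\le a_{\rm twin}^2\lesssim\sigma^2\sqrt{m\log m},\qquad a_{\rm mon}^2\gtrsim\sigma^2m\log m.$$

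Third, the loss is caused by separability. On bounded parameter sets, which suffice for Theorem 4.1, a general penalty loses nothing. This follows from the observation of Gribonval (2011) that posterior means are penalized least squares estimators, applied within each sign pattern.

**Proposition 4.3.** *Let $a_*<a\le B<\infty$. There is a function $\operatorname{Pen}:\mathbb R^p\to(-\infty,\infty]$, not depending on $y$, such that for every $\beta\in\Theta(a)\cap[-B,B]^p$, with probability at least 0.95, minimizers of $\frac12\|y-Xb\|^2+\operatorname{Pen}(b)$ exist and all have sign vector $\operatorname{sgn}(\beta)$.*

## 5 Discussion

Measured against the minimax threshold of each design, the worst-case price of a separable penalty is of order $s^{1/4}$, and TWIN-b attains this order once its plateau is set to $\sigma^2/2$. We do not claim that TWIN is the best separable penalty on each individual design.

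The results concern global minimizers, and we give no efficient algorithm or numerical study. The lower bounds do not cover penalties tuned from the response, or particular local minimizers returned by an algorithm. It would be useful to know whether an explicit non-separable penalty comes within a constant of $a_*$ on every design.

## Supplementary Material

By rescaling we take $\sigma=1$ throughout. We write $\Pi_T$ for the projection onto the span of the columns indexed by $T$.

### S.1 Proof of Proposition 3.1

Let $a>a_*$, and let $\psi$ be a rule that succeeds on $\Theta(a)$. Fix $\beta\in\Theta(1)$. For $\varsigma\ne\operatorname{sgn}(\beta)$, choose $b\in\Theta(1)$ with sign $\varsigma$ attaining $d_\varsigma=\operatorname{dist}(X\beta,C_\varsigma(1))$. The likelihood ratio of $\mathbb P_{ab}$ to $\mathbb P_{a\beta}$ has second moment $\exp(a^2d_\varsigma^2)$. By the Cauchy–Schwarz inequality,
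$$0.95^2\le\mathbb P_{ab}(\psi=\varsigma)^2\le\mathbb P_{a\beta}(\psi=\varsigma)\exp(a^2d_\varsigma^2).$$
Summing over $\varsigma$ gives $\sum\exp(-a^2d_\varsigma^2)\le0.05/0.95^2<1/18$. Hence $\omega\le a_*$.

By (3.1), any $b,\beta\in\Theta(1)$ with different signs satisfy
$$\omega^2\|X(b-\beta)\|^2\ge\log18>2.\tag{S.1}$$
Their supports differ in at most $2s$ places, so $\kappa\ge1/(s\omega^2)$.

Next let $\|u\|_0\le s$ and $u_j=1$. Take $\beta$ with the same support as $u$, with $\beta_j=1$ and all other nonzero entries very large. Then $\beta$ and $\beta-u$ lie in $\Theta(1)$ and have different signs. Thus (S.1) gives $\nu\le\omega^2/2$.

Finally, at most $(2p)^\ell$ sign vectors differ from $\operatorname{sgn}(\beta)$ in exactly $\ell$ places, and each has $d_\varsigma^2\ge\phi\ell$. If $\phi>0$, the sum in (3.1) evaluated at $\omega^2=\log(38p)/\phi$ is therefore at most $\sum_{\ell\ge1}19^{-\ell}=1/18$. ∎

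### S.2 Proof of Theorem 3.2

*Step 1: minimizers lie in $\Theta(\tau)$.* Since $\nu<\infty$, any $s$ columns are linearly independent, so minimizers exist. By (2.1), $F$ has second derivative $\|x_j\|^2-\lambda/\tau<0$ in $b_j$ when $0<|b_j|<\tau$. No minimizer can have such a coordinate.

*Step 2: the oracle lies on the plateau.* Let $S=\operatorname{supp}(\beta)$. Each coordinate of $\widehat\beta^o-\beta$ is centered Gaussian with variance at most $\nu\le\omega^2/2$. Hence
$$\mathbb P(\|\widehat\beta^o-\beta\|_\infty>\tau/2)\le2s\,e^{-\tau^2/(8\nu)}\le2e^{-8K}\le18^{-K}.$$
Outside this event, $\widehat\beta^o$ has the correct signs and its nonzero entries are at least $2.5\tau$ in absolute value. Therefore
$$2F(\widehat\beta^o)=\|z\|^2-z'\Pi_Sz+2H|S|.$$
Every other $b\in\Theta(\tau)$ with support $S$ has a larger residual and at least the same penalty.

*Step 3: comparison with a wrong sign vector.* Fix $\varsigma\ne\operatorname{sgn}(\beta)$ with support $T$. Let $\mu$ be the projection of $X\beta$ onto $C_\varsigma(\tau)$, and put
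$$v=X\beta-\mu,\qquad R=R_\varsigma=\|v\|>0,\qquad D=|S\triangle T|\le\frac{R^2}{\kappa\tau^2}.$$
Let $b\in\Theta(\tau)$ have sign $\varsigma$, and write $\xi=\mu-Xb$. Then $\xi$ lies in the range of $\Pi_T$, and $\langle v,\xi\rangle\ge0$ by convexity of $C_\varsigma(\tau)$. Consequently
$$\|y-Xb\|^2=\|z+\xi+v\|^2\ge\|z+\xi\|^2+2\langle z,v\rangle+R^2\ge\|z\|^2-z'\Pi_Tz+2\langle z,v\rangle+R^2.$$
Put $Q=z'(\Pi_T-\Pi_S)z-(|T|-|S|)$. Using (2.1) and then (3.2),
$$2F(b)-2F(\widehat\beta^o)\ge R^2+2\langle z,v\rangle-Q-|2H-1|D\ge\tfrac34R^2+2\langle z,v\rangle-Q.\tag{S.2}$$

*Step 4: union bound.* The matrix $\Pi_T-\Pi_S$ has operator norm at most one. Its rank is at most $D$, as one sees by subtracting $\Pi_{S\cap T}$ from both terms. For a standard normal $Z$ and $|x|\le1/4$, we have $\log\mathbb Ee^{x(Z^2-1)}\le2x^2$. With $\vartheta=\min(1/4,\kappa\tau^2/16)$, it follows that
$$\mathbb P(Q\ge R^2/4)\le e^{-\vartheta R^2/4+2\vartheta^2D}\le e^{-\vartheta R^2/8}.$$
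Also $\mathbb P(2\langle z,v\rangle\le-R^2/2)\le e^{-R^2/32}\le e^{-\vartheta R^2/8}$. Outside these two events, (S.2) is strictly positive.

Condition (3.2) gives $\vartheta/8\ge K\omega^2/\tau^2$. Applying (3.1) to $\beta/\tau$, the total probability of these events over all $\varsigma$ is at most
$$2\sum_\varsigma e^{-K\omega^2R_\varsigma^2/\tau^2}\le2\Big(\sum_\varsigma e^{-\omega^2R_\varsigma^2/\tau^2}\Big)^K\le2\cdot18^{-K}.$$
Together with Steps 1 and 2, this proves the theorem. ∎

### S.3 Proofs of Corollaries 3.3 and 3.4

For Corollary 3.3, take $K=2$. By Proposition 3.1, the maximum in (3.2) is at most
$$\omega^2\max\{64+4\log s,\ 16\sqrt s\}\le64\sqrt s\,a_*^2\le\tau^2.$$
The plateau is $1/2$, and $h<1$ because $\omega^2\ge2\nu\ge2$. The failure probability is at most $3/324$.

For Corollary 3.4, recall that the singular values of an $n\times d$ standard Gaussian matrix with $d\le n$ lie within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $d=\min(2s,p)$ and $t=\sqrt n/4$, and apply a union bound over supports. With probability at least $1-2e^{-cn}$,
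$$\tfrac12\|\Sigma^{1/2}u\|\le\|Xu\|\le\tfrac32\|\Sigma^{1/2}u\|\qquad\text{whenever }\|u\|_0\le2s.$$
On this event,
$$\max_j\|x_j\|^2<3,\qquad \nu\le4\nu_\Sigma,\qquad \kappa\ge\phi\ge\lambda_{\min}(\Sigma)/4,\qquad \omega(X)\le2\omega(\Sigma^{1/2}).$$
Moreover $a_*(X)<\infty$, since $s$-sparse least squares has error at most $2\|z\|/\sqrt\phi$.

On the design $\Sigma^{1/2}$, thresholding least squares at $a/2$ fails with probability at most $2pe^{-a^2/(8\nu_\Sigma)}$. Proposition 3.1 thus gives $\omega^2(\Sigma^{1/2})\le8\nu_\Sigma\log(40p)$. Now apply Theorem 3.2 conditionally on $X$. ∎

### S.4 Proof of Theorem 4.1

For $j\le2m$, put $g_j=x_j'z$ and
$$\Psi_j(u)=\max_b\{ub-b^2/2-P_j(b)\}.$$
This function is finite, convex and nonnegative. Every maximizer is a subgradient, so maximizers are nondecreasing in $u$. Let $\eta_j(u)$ be the largest one. The set $Z_j=\{u:\Psi_j(u)=0\}$ is a closed interval, and on its interior the only maximizer is zero.

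Write $\eta_M=m^{-1}\sum_{j\in M}\eta_j$ and $\Psi_M(u)=\sum_{j\in M}\Psi_j(u_j)$, and likewise for $N$. The columns in $M$ are orthonormal, so
$$\min_{\operatorname{supp}(b)\subseteq M}F(b)=\tfrac12\|y\|^2-\Psi_M(X_M'y),\tag{S.3}$$
and the same holds for $N$.

*Step 1: the intervals $Z_j$ are short.* If a minimizer has $\widehat\beta_j=0$ and fewer than $s$ nonzero entries, then $x_j'(y-X\widehat\beta)\in Z_j$. Success at $\beta=0$ therefore gives
$$\mathbb P(g_j\in Z_j\text{ for all }j\le2m)\ge0.95.\tag{S.4}$$
In particular, $Z_j\supseteq[-1,1]$.

When the only nonzero coefficient is $\beta_j=a$, success requires $a+g_j\notin\operatorname{int}Z_j$. If $a\in Z_j$, this fails whenever $-1<g_j<0$, which has probability above 0.05. Hence $a\notin Z_j$, and similarly $-a\notin Z_j$. We conclude that $Z_j\subset(-a,a)$ and $a>1$. By (S.4), the event
$$E_0=\{\max_{j\le2m}|g_j|<a\}$$
has probability at least 0.95.

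*Step 2: the estimator follows the signal.* Let $\beta=t\mathbf 1_M$ with $t\ge a$, and take an outcome in $E_0$ on which recovery succeeds. For $j\in M$, the coefficient $\widehat\beta_j$ is a maximizer at $u=t+g_j$. The average $\bar b$ of these coefficients therefore satisfies
$$\eta_M(t-a)\le\bar b\le\eta_M(t+a).$$
Since $\widehat\beta_{m+1}=0$ and $m<s$, we have $\rho(t-\bar b)+g_{m+1}\in Z_{m+1}$. Hence $|t-\bar b|\le2a/\rho\le4a$. Taking $t=u-a$ and $t=u+a$ gives the deterministic bounds
$$|\eta_M(u)-u|\le5a,\qquad|\eta_N(u)-u|\le5a\qquad(2a\le u\le47a),\tag{S.5}$$
where the second follows by exchanging the blocks.

*Step 3: a signal at which noise is absorbed.* By (S.5), $\eta_M(22a)-\eta_M(2a)\ge10a$. Cover $[2a,22a]$ by at most $101a$ consecutive intervals of length $0.2$. On one of them $\eta_M$ increases by at least $1/20$. Thus there is a nonrandom $t\in[2a,23a]$ with
$$\sum_{j\in M}\Delta_j\ge m/20,\qquad\Delta_j=\eta_j(t+0.1)-\eta_j(t-0.1)\ge0.$$
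Write $g_M=\bar g\mathbf 1+\zeta$ with $\mathbf 1'\zeta=0$. Put $\theta=t+\bar g$ and
$$W=\sum_{j\in M}\zeta_j\{\eta_j(\theta+\zeta_j)-\eta_j(\theta-\zeta_j)\}.$$
Every summand is nonnegative, and the $j$th is at least $0.1\Delta_j$ when $|\zeta_j|\ge0.1+|\bar g|$. The variables $\zeta_j\sim N(0,1-1/m)$ and $\bar g\sim N(0,1/m)$ are independent, and $m\ge100$. Hence
$$\mathbb P(|\zeta_j|<0.1+|\bar g|)\le\frac{2(0.1+0.08)}{\sqrt{2\pi\cdot0.99}}<0.15.$$
By Markov's inequality, such indices carry more than half of $\sum\Delta_j$ with probability at most 0.3. Therefore
$$\mathbb P(W\ge m/400)\ge0.7.\tag{S.6}$$

*Step 4: four coupled data sets.* The vector $X_M\zeta$ is the projection of $z$ onto $\{X_Mu:\mathbf 1'u=0\}$. This subspace is orthogonal to the columns in $N$. Define $z(r)=z+(r-1)X_M\zeta$, so that
$$X_M'z(r)=\bar g\mathbf 1+r\zeta,\qquad X_N'z(r)=g_N.$$
Both $z(1)$ and $z(-1)$ have the law of $z$. Let $\delta=0.1/\sqrt m$. The Kullback–Leibler divergence of the law of $z(\pm(1+\delta))$ from that of $z$ is
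$$\tfrac{m-1}{2}\{(1+\delta)^2-1-2\log(1+\delta)\}\le m\delta^2=0.01.$$
By Pinsker's inequality, the total variation distance is below 0.071.

Consider the signal $t\mathbf 1_M$ with the two noises $z(\pm1)$, and the signal $(t/\rho)\mathbf 1_N$ with the two noises $z(\pm(1+\delta))$. Since
$$2(0.05)+2(0.05+0.071)+0.05+0.3<1,$$
there is an outcome on which all four recoveries succeed, $E_0$ holds, and $W\ge m/400$. On this outcome, (S.3) gives, for both choices of sign,
$$\Psi_M(\theta\mathbf 1\pm\zeta)\ge\Psi_N(\rho t\mathbf 1+g_N),\qquad\Psi_M(\theta\mathbf 1\pm(1+\delta)\zeta)\le\Psi_N((t/\rho)\mathbf 1+g_N).$$
By convexity,
$$\Psi_M(\theta\mathbf 1\pm(1+\delta)\zeta)-\Psi_M(\theta\mathbf 1\pm\zeta)\ge\pm\delta\sum_{j\in M}\zeta_j\eta_j(\theta\pm\zeta_j).$$
Adding over the two signs and using the convexity of $\Psi_N$,
$$\delta W\le2\{\Psi_N((t/\rho)\mathbf 1+g_N)-\Psi_N(\rho t\mathbf 1+g_N)\}\le2(\rho^{-1}-\rho)\,t\sum_{j\in N}\eta_j(t/\rho+g_j).$$
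Here $\rho^{-1}-\rho\le3(1-\rho)$, $t\le23a$ and $t/\rho+g_j\le47a$. By (S.5), the last sum is at most $52ma$. Hence $\sqrt m/4000\le7176\,wa^2$, which proves the first claim.

*Step 5: monotone penalties.* Let $\ell_j$ be the largest number with $[-\ell_j,\ell_j]\subseteq Z_j$. The variables $g_j$, $j\in M$, are independent, so (S.4) gives $\sum_{j\in M}\{1-\Phi(\ell_j)\}\le0.06$. At least half of these terms are at most $0.12/m$. For large $m$ the corresponding indices have $\ell_j^2\ge\log m$, and so
$$\sum_{j\le2m}\ell_j^2\ge\tfrac12m\log m.$$

Let $\beta=aq$ and $\Pi=\Pi_{M\cup N}$. Since $\mathbb P(\|\Pi z\|^2\le4m)\ge1/2$, we may take a successful outcome with $\|\Pi z\|^2\le4m$. Let $r=y-X\widehat\beta$. For $j\le2m$, the coefficient $\widehat\beta_j$ is a nonzero maximizer at $u_j=\widehat\beta_j+x_j'r$. Hence $\gamma_j=\ell_j/|u_j|\le1$. Since $\gamma_ju_j\in Z_j$ and $P_j$ is monotone,
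$$\tfrac12\ell_j^2\le\tfrac12\gamma_j^2(u_j-\widehat\beta_j)^2+P_j(\gamma_j\widehat\beta_j)\le\tfrac12(x_j'r)^2+P_j(\widehat\beta_j).$$
Sum over $j$, and use $\|G\|\le2$, $P_j\ge0$ and $F(\widehat\beta)\le F(0)$:
$$\sum_{j\le2m}\ell_j^2\le4\Big\{\tfrac12\|\Pi r\|^2+\sum_jP_j(\widehat\beta_j)\Big\}\le2\|\Pi y\|^2\le8wa^2+16m.$$
For large $m$ this gives $wa^2\ge m\log m/32$. ∎

### S.5 Proof of Theorem 4.2

The upper bound is Corollary 3.3. For $s$ below any fixed constant, the lower bounds follow from $a_{\rm sep},a_{\rm mon}\ge a_*$ by decreasing $c$. The class of designs is nonempty because $n\ge\min(p,2s)$ permits $\phi>0$.

Let $s\ge200$ and $m=\lfloor s/2\rfloor$. Place the first $2m$ columns, with Gram matrix $G$, in a fixed subspace of dimension $2m$. Its orthogonal complement has dimension at least $\min(p-2m,2s)$. Choose the remaining columns there as unit vectors, not depending on $\rho$, such that any $\min(p-2m,2s)$ of them are linearly independent.

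Estimate the first $2m$ coefficients by least squares and the others by $s$-sparse least squares. The error on the others is at most a constant times $\|z\|$, where the constant does not depend on $\rho$ or $\beta$. The error on the first $2m$ is $Zq/\sqrt{2w}$ plus a centered Gaussian vector with covariance at most $I$, where $Z\sim N(0,1)$.

Thus, as $\rho\uparrow1$ with $n,p,s$ fixed, the sup-norm error is at most $|Z|/\sqrt{2w}+O_P(1)$, uniformly in $\beta$. Since $\mathbb P(|Z|<2)>0.954$ and $\sqrt2<3/2$, thresholding at $3/(2\sqrt w)$ succeeds on $\Theta(3/\sqrt w)$ once $\rho$ is close enough to one. For such $\rho$ we have $wa_*^2\le9$, and Theorem 4.1 gives both lower bounds. ∎

### S.6 Proof of Proposition 2.3

We use the notation of Section S.4, and the fact that the median of $\chi^2_k$ lies between $k-1$ and $k$ (Chen and Rubin, 1986).

First let $\beta=0$. Let $\widetilde g$ be the vector $(g_j)_{j\le2m}$ centered within each block, and put $b=\widetilde g+3aq$. Success implies $E_0$, so $|b_j|>a\ge3\tau$ for all $j\le2m$. Since $G\widetilde g=\widetilde g$ and $q'\widetilde g=0$, success gives
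$$0\ge F(0)-F(b)=\tfrac12\|\widetilde g\|^2+3a\,q'g-9wa^2-2mH.$$
The variables $\|\widetilde g\|^2\sim\chi^2_{2m-2}$ and $q'g$ are independent. With probability at least $1/4$, we have $\|\widetilde g\|^2\ge2m-3$ and $q'g\ge0$. This event meets the success event, so $1-2H\le(3/2+9wa^2)/m$.

Now let $\beta=aq$. On success, the $2m$ nonzero coefficients are at least $\tau$ in absolute value, by the concavity argument in Section S.2. Then $F(\widehat\beta)\le F(0)$ implies $4mH\le\|\Pi y\|^2$. The right side is distributed as $\chi^2_{2m-1}+(a\sqrt{2w}+Z)^2$ with independent terms. With probability above $1/4$, the first term is at most $2m-1$ and $|Z|\le1$. Hence $4mH\le2m+1+4wa^2$, that is, $2H-1\le(1+4wa^2)/(2m)$. ∎

### S.7 Proof of Proposition 4.3

The parameter set is a finite union of disjoint compact boxes, one for each sign vector. The action space is finite, the loss is constant on each box, and the model is continuous in total variation. By the minimax theorem of Wald (1950), there are a least favorable prior $\pi$ and a minimax rule that is Bayes for $\pi$. Since $a>a_*$, this rule has error at most 0.05.

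For each box of positive prior mass, let
$$L_\varsigma(y)=\log\int_{\operatorname{sgn}(\beta)=\varsigma}\exp\{y'X\beta-\|X\beta\|^2/2\}\,d\pi(\beta).$$
A Bayes rule maximizes $L_\varsigma(y)$ over $\varsigma$. By (S.1), the boxes have disjoint images under $X$. Uniqueness of Laplace transforms then shows that the $L_\varsigma$ are distinct analytic functions. Ties therefore have probability zero, and the Bayes rule is almost surely unique.

Each $L_\varsigma$ is convex; let $L_\varsigma^*$ be its conjugate. Define $\operatorname{Pen}(b)=L_\varsigma^*(Xb)-\|Xb\|^2/2$ on the corresponding box, and $\operatorname{Pen}=\infty$ elsewhere. By Fenchel's inequality, the objective on that box is at least $\|y\|^2/2-L_\varsigma(y)$. Equality holds when $Xb=\nabla L_\varsigma(y)$. This is achieved by the posterior mean given $\varsigma$, which lies in the box. The global minimizers therefore have the sign vector chosen by the Bayes rule. ∎
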